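# BLIND RECOVERY OF AN $N$-POINT SIGNAL DOMAIN FROM $N^{2/3}$ SENSORS: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symmetry discovery recovers a hidden signal domain from unknown linear measurements when the translations of the domain act on the measured vectors. For sensors in general position, this requires as many sensors as the domain has points. We ask how many sensors are really needed. For a stationary field on a finite Abelian group of order $N$, the answer is $(1+o(1))N^{2/3}$. Above this threshold, the third cumulant of the data generically determines the group, and determines every sensor up to one common convolution and relabeling. Translations need not act on the data at all. Below the threshold, the entire distribution of a noisy signal fails to determine the sensors, and fields on different groups can produce exactly the same data. The threshold does not depend on the structure of the group. To first order, it is also the threshold for recovering the bispectrum when the group and the sensors are known.

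## 1 INTRODUCTION

Anonymous (2026) proposes to recover the domain of a signal from the symmetries of its measurements. The data are $X=MF$, where $F$ is a stationary field and $M$ is an unknown linear operator. Once the action of the translations on $X$ is learned, the unknown operator reduces to an unknown convolution.

This action exists only if $\ker M$ is translation invariant, which that work assumes. The sensors must therefore span a full set of Fourier modes and respond to no other mode. If $m<N$ generic sensors observe a field with $N$ modes, the assumption fails and there is no action to learn. This is the situation to expect when, for example, a hundred recorded neurons sample a much larger visual field.

We ask whether the domain can still be recovered, and from how few sensors. Stationarity continues to impose polynomial constraints on the cumulants of $X$ after it stops being a symmetry of $X$. We determine when these constraints identify the model.

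We make three contributions:

- **Recovery without observable symmetry:** With $(1+\varepsilon)N^{2/3}$ unknown sensors, the third cumulant generically identifies the domain and leaves only a convolution unknown (Theorem 1).
- **A matching impossibility result:** With $(1-\varepsilon)N^{2/3}$ sensors, inequivalent models give exactly equal data distributions, so no other statistic can lower the threshold (Theorem 2).
- **Blindness is asymptotically free:** Recovering the bispectrum from known generic sensors has the same sharp threshold (Propositions B.3 and B.4).

## 2 RELATED WORK

**Symmetry discovery.** Yang et al. (2023) learn linear invariances of a data distribution. Efe & Ozakin (2026) and Anonymous (2026) use such invariances to recover latent domains, under an assumption that excludes additional symmetries. Mixon & Vose (2024) determine how many generic orbits identify a finite group of isometries. In all these settings the group acts on the observed space. In ours it acts only on an unobserved space of much higher dimension.

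**Compressive statistics and orbit recovery.** With known sensors, order $\sqrt N$ measurements determine a stationary covariance (Romero et al., 2016). The closest work is Wang & Tian (2020), who recover third-order cumulants from known compressive measurements by solving a linear system. Counting the equations and unknowns of that system already suggests the scale $N^{2/3}$. Multi-reference alignment recovers one signal from its moments under a known group (Bandeira et al., 2023), also after a known projection (Bendory et al., 2020; Balanov et al., 2026). Here the group, the projection and the signal distribution are all unknown, and our lower bound concerns the full distribution.

**Blind source separation.** Independent non-Gaussian sources identify their mixing matrix, even with fewer sensors than sources (Comon, 1994; Eriksson & Koivunen, 2004). Mesters & Zwiernik (2024) and Ribot et al. (2025) weaken independence to zero patterns in a cumulant tensor, for invertible mixing. Blind compressed sensing relies on sparsity (Gleichman & Eldar, 2011). Stationarity is also a zero pattern, in the Fourier basis. It leaves about $N^2/6$ free third cumulants, and we treat it with a vanishing ratio of sensors to sources.

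## 3 PROBLEM SETTING

**Domains and fields.** A domain is a finite Abelian group $G$ of order $N$, such as a periodic lattice $\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_P}$. It acts on $\mathbb R^G$ by $(T_gf)(x)=f(x-g)$. A random vector $F\in\mathbb R^G$ is *stationary* if $T_gF\overset d=F$ for all $g$. All fields are centered and have third moments.

**Sensors.** We observe $X=MF\in\mathbb R^m$. The rows $u_1,\dots,u_m\in\mathbb R^G$ of $M$ are the sensors. Let $\Gamma$ be the dual group, written additively, with characters $\chi_i$. The expansion $u_a=\sum_{i\in\Gamma}\ell_i(a)\chi_i$ defines a *frequency response* $\ell_i\in\mathbb C^m$ for each $i$.

**Third cumulants.** The third cumulant of $F$ is the form $B(u,v,w)=\mathbb E\langle u,F\rangle\langle v,F\rangle\langle w,F\rangle$. It lies in the space $W_G$ of translation-invariant symmetric trilinear forms. Invariance means that the *bispectrum* $\beta_{ijk}=B(\chi_i,\chi_j,\chi_k)$ vanishes unless $i+j+k=0$. Counting zero-sum multisets gives

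$$t(G):=\dim W_G=\tfrac16\big(N^2+3N+2\,|\{g:3g=0\}|\big).$$

In particular, $|G'|<|G|$ implies $t(G')<t(G)$. The third cumulant of the data is

$$\Psi_m(M,B):=\big(B(u_a,u_b,u_c)\big)_{a,b,c\le m}=\sum_{i+j+k=0}\beta_{ijk}\,\ell_i\otimes\ell_j\otimes\ell_k. \tag{1}$$

Every $B\in W_G$ is the cumulant of a bounded stationary field. To construct one, write $B=\sum_r v_r^{\otimes3}$, form $\sum_r\xi_rv_r$ with independent bounded centered $\xi_r$ of third moment one, and apply a uniformly random translation.

**Equivalent models.** Models $(G,M,B)$ and $(G',M',B')$ are *equivalent* if there are a group isomorphism $\theta:G\to G'$ and an invertible linear map $A:\mathbb R^G\to\mathbb R^{G'}$ with

$$AT_g=T_{\theta(g)}A,\qquad u'_a=Au_a,\qquad B=B'\circ A.$$

Such an $A$ is a convolution followed by the relabeling $\theta$. This ambiguity is unavoidable, because $A^{-\top}F$ is stationary on $G'$ and $M'A^{-\top}F=MF$.

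**Genericity.** A matrix $M$, or a pair $(M,B)$, is *generic* if its coordinates in a rational basis are algebraically independent over $\mathbb Q$. Lebesgue-almost every choice is generic.

## 4 THE SENSOR THRESHOLD

Fix $0<\varepsilon<1$. Both theorems hold for every Abelian group $G$ of order $N\ge N_0(\varepsilon)$.

**Theorem 1 (Recovery above the threshold).** *Let $m\ge(1+\varepsilon)N^{2/3}$ and let $(M,B)$ be generic. Suppose that a model $(G',M',B')$ satisfies $\Psi_m(M',B')=\Psi_m(M,B)$, and that either*

*(a) $t(G')\le t(G)$, with $(M',B')$ arbitrary, or*

*(b) $(M',B')$ is generic and $m\ge(1+\varepsilon)|G'|^{2/3}$.*

*Then the two models are equivalent. In particular, $G'\cong G$.*

By (a), the true model is the unique most parsimonious explanation of the data, so $N$ need not be known. Some restriction on the competitor is necessary, since a field on $\mathbb Z_N$ extends periodically to $\mathbb Z_{2N}$. Independent Gaussian sensor noise of any covariance leaves (1) unchanged.

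**Theorem 2 (Impossibility below the threshold).** *Let $2\le m\le(1-\varepsilon)N^{2/3}$ and let $M$ be generic.*

*(a) Let $F=S+\sigma Z$, where $S$ is any bounded stationary field, $Z$ is independent standard Gaussian noise and $\sigma>0$. Every $m$-dimensional subspace sufficiently close to the row space of $M$ is the row space of a matrix $M'$ such that $M'F'\overset d=MF$ for some stationary $F'$.*

*(b) Let $G_1,\dots,G_r$ be any finite Abelian groups of order at least $N$. There is a stationary field $F$ on $G$, with $(M,B)$ generic, such that each $G_j$ carries a stationary field $F_j$ and sensors $M_j$ with $M_jF_j\overset d=MF$.*

The row spaces in (a) form a family of dimension $m(N-m)$, whereas equivalent models account for dimension at most $N-1$. Part (b) shows that even the dimension of the domain can be lost. For a large prime $p$, data from the ring $\mathbb Z_{p^2}$ can be reproduced exactly on the square lattice $\mathbb Z_p^2$. Above the threshold, Theorem 1(a) rules this out.

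## 5 INTERPRETATION AND PROOF STRATEGY

This section explains the mechanism. The appendices contain the complete proofs.

**Where the threshold comes from.** Equation (1) combines about $N^2/6$ products $\ell_i\ell_j\ell_k$ in a space of dimension about $m^3/6$. The products are built from only $N$ vectors, so maximal rank is not automatic. We prove a Marchenko–Pastur law for them, which gives maximal rank up to $o(N^2)$. A small reserve of sensors or frequencies then removes the remaining defect exactly (Appendix B).

**Why unknown sensors cost little.** We prove local uniqueness by adding $O(N^{3/5})$ sensors and specializing them to Fourier modes whose pairwise sums cover all frequencies. Local uniqueness leaves finitely many candidate models, up to convolution, and one further sensor eliminates the false ones. Any candidate that can explain a generic new sensor must have a latent cumulant linearly equivalent to $B$. The translations are then recovered as the real symmetries of $B$ (Appendix C).

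**Why higher moments do not help.** Below the threshold, zero-sum products span all symmetric tensors of every order $d\ge3$. Stationarity then places no linear constraint on the moments of $X$ beyond the second. A Fredholm argument turns this freedom into exact equality of probability distributions (Appendix D).

## 6 DISCUSSION

The reduction from blind linear inversion to an unknown convolution survives when the sensors capture only a fraction $N^{-1/3}$ of the signal's dimensions. What is recovered is the domain, the receptive fields and the bispectrum. Individual signals cannot be reconstructed from $m<N$ measurements without a further prior.

Our results are asymptotic and concern periodic lattices. They give neither an efficient algorithm nor a sample complexity. Theorem 1 needs a generic third cumulant, so it excludes sign-symmetric fields such as the zero-field Ising model. For such fields, counting fourth cumulants suggests the scale $N^{3/4}$, which we have not proved. The fields in Theorem 2(b) are close to Gaussian. The competing fields in Theorem 2 need not be Markov, so a locality prior may lower the threshold.

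## AI USE AND REPRODUCIBILITY STATEMENT

The results and the text were produced by an AI model. No claim relies on numerical experiments, and the proofs have not been machine-checked.

## REFERENCES

A. Ambainis, A. Harrow, and M. Hastings. Random tensor theory: extending random matrix theory to mixtures of random product states. *Comm. Math. Phys.*, 310, 2012.

Anonymous. Blind recovery of signal domains via unsupervised symmetry discovery. Under review, 2026.

Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

A. Balanov, J. Katz, T. Bendory, and D. Edidin. Projected multi-reference alignment. arXiv:2605.25533, 2026.

A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 66, 2023.

T. Bendory, A. Jaffe, W. Leeb, N. Sharon, and A. Singer. Super-resolution multi-reference alignment. arXiv:2006.15354, 2020.

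A. Borel. *Linear Algebraic Groups*. Springer, 1991.

A. Casarotti and M. Mella. From non-defectivity to identifiability. *J. Eur. Math. Soc.*, 25, 2023.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

O. Efe and A. Ozakin. Blind recovery of latent domains via unsupervised symmetry discovery. arXiv:2606.17782, 2026.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.*, 11, 2004.

S. Gleichman and Y. Eldar. Blind compressed sensing. *IEEE Trans. Inf. Theory*, 57, 2011.

T. Jordán. Extremal problems and results in combinatorial rigidity. *Hungarian–Japanese Symposium on Discrete Mathematics and Its Applications*, 2017.

A. Kagan, Yu. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

D. Luna. Slices étales. *Mém. Soc. Math. France*, 33, 1973.

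G. Mesters and P. Zwiernik. Non-independent components analysis. *Ann. Statist.*, 52, 2024.

D. Mixon and B. Vose. Recovering a group from few orbits. arXiv:2411.17434, 2024.

A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

Á. Ribot, A. Seigal, and P. Zwiernik. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525, 2025.

V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.*, 15, 2006.

D. Romero, D. Ariananda, Z. Tian, and G. Leus. Compressive covariance sensing: structure-based compressive sensing beyond sparsity. *IEEE Signal Process. Mag.*, 33, 2016.

Y. Wang and Z. Tian. Third-order statistics reconstruction from compressive measurements. arXiv:2007.15202, 2020.

J. Yang, R. Walters, N. Dehmamy, and R. Yu. Generative adversarial symmetry discovery. *ICML*, 2023.

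# THEORETICAL ANALYSIS

## A OVERVIEW OF THE ANALYSIS FRAMEWORK

Appendix B treats known sensors. Appendices C and D each depend on it, and prove Theorems 1 and 2 respectively. Throughout, $N$ is large in terms of the fixed constants, and all estimates are uniform over groups of order $N$.

**Specialization.** Fourier and site coordinates differ by a linear map over $\overline{\mathbb Q}$, so they define the same generic points. A polynomial matrix over $\overline{\mathbb Q}$ attains its maximal rank at every generic point. We may therefore prove a lower bound on generic rank at any convenient complex point. Likewise, a Zariski-dense constructible set defined over $\overline{\mathbb Q}$ contains all generic points.

**Coordinate subspaces.** For $D\subset[n]^3$, let $J_D$ be the space of tensors supported on $D$. We call $D$ a *down-set* if $(a,b,c)\in D$ implies $[a]\times[b]\times[c]\subset D$.

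**Lemma A.1 (Degeneration to coordinate subspaces).** *Fix a family of linear maps defined on $(\mathbb C^n)^{\otimes3}$. For a subspace $J$, let $r(J)$ be the largest rank of a member of the family restricted to $J$.*

*(i) If the family is invariant under invertible diagonal changes of coordinates in each factor separately, then $r(J)\ge r(J_D)$ for some $D$ in the support of $J$ with $|D|=\dim J$.*

*(ii) If it is invariant under $\mathrm{GL}_n^3$, then $r(J)\ge r(J_D)$ for some down-set $D$ with $|D|=\dim J$.*

*Proof.* The set $\{J':r(J')\le r(J)\}$ is closed and invariant in the Grassmannian, so it contains the orbit closure of $J$. A connected solvable group acting on a nonempty projective variety has a fixed point (Borel, 1991, Theorem 10.4). Apply this to triples of diagonal matrices in (i), and of triangular matrices in (ii).

The coordinate tensors have distinct weights, so a fixed subspace has the form $J_D$. Diagonal scaling does not enlarge supports, and triangular invariance makes $D$ a down-set. □

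## B ANALYSIS OF KNOWN SENSORS

For $s\in\Gamma$, an *$s$-triple* is an ordered triple $(i,j,k)$ with sum $s$. Its *$s$-product* is $\ell_i\ell_j\ell_k\in\operatorname{Sym}^3\mathbb C^m$. Two distinct $s$-triples agree in at most one position, and each $s$-triple agrees in some position with at most $3N$ others. By (1), the rank of $B\mapsto\Psi_m(M,B)$ is the dimension spanned by the $0$-products.

### B.1 Almost Maximal Rank

The next lemma adapts the moment method for independent product vectors (Ambainis et al., 2012) to products that share their factors.

**Lemma B.1 (Rank of tripartite products).** *Let $E$ be a set of $s$-triples, let $n=\Theta(N^{2/3})$, and suppose $|E|/n^3\to\gamma\in(0,\infty)$. For generic $a_i,b_j,c_k\in\mathbb C^n$, the tensors $x_e=a_i\otimes b_j\otimes c_k$, $e=(i,j,k)\in E$, span dimension $(\min(1,\gamma)+o(1))n^3$.*

*Proof.* The upper bound is trivial. For the lower bound, take all coordinates independent and uniform on $\{\pm n^{-1/2}\}$, and put $H=\sum_ex_ex_e^\top$.

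A sequence $e_1,\dots,e_r\in E$ defines three partitions $\pi_1,\pi_2,\pi_3$ of $[r]$, according to equality of first, second and third entries. It contributes $\omega(\pi_1)\omega(\pi_2)\omega(\pi_3)$ to $\mathbb E\operatorname{tr}H^r$. Here, for indices $i_1,\dots,i_r$ with pattern $\pi$ and $i_{r+1}=i_1$,

$$\omega(\pi)=\mathbb E\prod_{h=1}^r\langle a_{i_h},a_{i_{h+1}}\rangle=n^{1-|\pi|}\big(\mathbf 1\{\pi\text{ noncrossing}\}+o(1)\big).$$

This is the usual Marchenko–Pastur count (Bai & Silverstein, 2010, Chapter 3). Nonzero terms are closed walks of length $2r$ between blocks and coordinates that use every edge an even number of times. They visit at most $r+1-|\pi|$ coordinates. Equality requires a walk around a tree, which gives one pattern if $\pi$ is noncrossing and none otherwise.

Put $v=|\pi_1|+|\pi_2|+|\pi_3|$. Each sequence contributes $O(n^{-v})=O(N^{-2v/3})$ to $n^{-3}\mathbb E\operatorname{tr}H^r$. There are three cases.

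- *The numbers of blocks are not all equal.* Two entries of a triple determine the third, so there are at most $N^{v-\max_t|\pi_t|}=o(N^{2v/3})$ sequences.
- *All have $u$ blocks, but, say, $\pi_1\ne\pi_2$.* Then $i_h=i_{h'}$ and $j_h\ne j_{h'}$ for some $h,h'$. The relation $j_h+k_h=j_{h'}+k_{h'}$ eliminates one of the $2u$ second and third entries. This leaves at most $N^{2u-1}=o(N^{2v/3})$ sequences.
- *All equal one partition $\pi$.* There are $(1+o(1))|E|^{|\pi|}$ sequences, because $3N=o(|E|)$.

Hence $n^{-3}\mathbb E\operatorname{tr}H^r\to\sum_{\pi\text{ noncrossing}}\gamma^{|\pi|}$. These are the moments of the free Poisson law, which has compact support and mass $\max(0,1-\gamma)$ at zero (Nica & Speicher, 2006, Lecture 12). The expected spectral distribution of $H$ therefore converges weakly to this law. Since $\{0\}$ is closed, $\mathbb E\dim\ker H\le(\max(0,1-\gamma)+o(1))n^3$. Some realization has the claimed rank. □

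**Lemma B.2 (Almost maximal rank with a reserve).** *Fix $\mu,\eta>0$ and $0\le\delta<1$, and let $m=\lfloor\mu N^{2/3}\rfloor$. For each $s$ there is a set $R\subset\Gamma$ with two properties. It contains at least $\delta^3N^2/2$ $s$-triples with distinct entries. The generic $s$-products with no frequency in $R$ span dimension at least*

$$\Big(\tfrac16\min\big(\mu^3,(1-\delta)^3\big)-\eta\Big)N^2 .$$

*Proof.* Fix a large integer $K$. Independently put each frequency in $R$ with probability $\delta$, and otherwise in one of $K$ classes chosen uniformly.

There are $N^2-O(N)$ $s$-triples with distinct entries. The number of these with a prescribed assignment has variance $O(N^3)$. By Chebyshev's inequality, some outcome gives the first property and, for all classes $a<b<c$, has $((1-\delta)^3K^{-3}+o(1))N^2$ triples of type $(a,b,c)$.

Take $K$ disjoint blocks of $\lfloor m/K\rfloor$ coordinates, and support $\ell_i$ on the block of its class. Products of different types lie in independent summands of $\operatorname{Sym}^3\mathbb C^m$, each a tensor product of three blocks. Lemma B.1 gives total rank at least

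$$\binom K3K^{-3}\big(\min(\mu^3,(1-\delta)^3)+o(1)\big)N^2,$$

which suffices for large $K$. □

### B.2 Exactly Maximal Rank

We now remove the error term with a small reserve, in the spirit of the absorption method (Rödl et al., 2006).

**Proposition B.3 (Injectivity above the threshold).** *If $m\ge(1+\varepsilon)N^{2/3}$ and $M$ is generic, then $B\mapsto\Psi_m(M,B)$ is injective on $W_G\otimes\mathbb C$.*

*Proof.* Start with $\lfloor N^{2/3}\rfloor$ generic sensors. By Lemma B.2 with $\mu=1$ and $\delta=0$, the kernel has dimension at most $2\eta N^2$.

Suppose the current kernel $J$ has dimension $k\ge1$. View it as a space of arrays $\beta$ supported on $0$-triples. Add three groups of

$$b=\big\lceil(4k)^{1/3}+(12N)^{1/2}\big\rceil$$

sensors, and consider the map $J\to\mathbb C^{b^3}$ that evaluates a form on one sensor from each group. We claim that its rank can be made at least $k/2$.

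By Lemma A.1(i), it suffices to treat $J_D$ for a set $D$ of $k$ $0$-triples. For each group, color $\Gamma$ independently and uniformly with $b$ colors. Let the $a$-th sensor of that group be the sum of the characters of color $a$. The rank on $J_D$ is then the number of distinct color triples on $D$. A given element of $D$ shares its color triple with another with probability at most $k/b^3+3N/b^2\le1/2$. This proves the claim.

Each round thus at least halves the kernel. After $O(\log N)$ rounds the kernel is zero, and we have added $O(\eta^{1/3}N^{2/3}+N^{1/2}\log N)$ sensors, with an absolute implied constant. For small $\eta$ this is less than $\varepsilon N^{2/3}$. Further sensors preserve injectivity. □

**Proposition B.4 (Surjectivity below the threshold).** *If $m\le(1-\varepsilon)N^{2/3}$ and $M$ is generic, then for every $s\in\Gamma$ the $s$-products span $\operatorname{Sym}^3\mathbb C^m$.*

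*Proof.* Deleting sensors preserves spanning, so let $m=\lfloor(1-\varepsilon)N^{2/3}\rfloor$. Fix $s$ and apply Lemma B.2 with $\delta=\varepsilon$. Choose the $\ell_i$ outside $R$ generically. The symmetric trilinear forms that vanish on all $s$-products defined so far form a space $J$ of dimension $k_0\le2\eta N^2$.

We choose the remaining $\ell_i$ in rounds, shrinking $J$ each time. Put $c=\varepsilon^3/4$. While at most $\varepsilon^3N/12$ frequencies of $R$ have been spent, the unspent ones contain at least $cN^2$ $s$-triples with distinct entries. Below, $C$ depends only on $\varepsilon$.

*A large box.* Let $\dim J=k\ge1$. Let $D\subset[m]^3$ be the down-set constructed in the proof of Lemma A.1(ii), which depends only on $J$. Choose $(a_1,a_2,a_3)\in D$ maximizing $v=a_1a_2a_3$. The box $[a_1]\times[a_2]\times[a_3]$ lies in $D$, so $v\le k$. Also

$$k\le\sum_{x,y,z\le m}\Big(\frac v{xyz}\Big)^{9/10}\le10^3\,v^{9/10}m^{3/10},\qquad\text{so}\qquad v\ge C^{-1}k^{10/9}m^{-1/3}. \tag{2}$$

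*Covering the box.* Put $p=(v/(cN^2))^{1/3}+3m/(cN)$, which is at most $1/3$ for small $\eta$. Independently give each unspent frequency at most one role $t\in\{1,2,3\}$, each with probability $p$. A frequency of role $t$ also receives a uniform color in $[a_t]$.

For a cell of the box, let $Y$ count the $s$-triples whose entries have roles $1,2,3$ in order and the colors of that cell. Then $\mathbb EY\ge cN^2p^3/v\ge1$. Disjoint triples contribute independently, and triples sharing a frequency in different positions exclude each other. Hence

$$\mathbb EY^2\le(\mathbb EY)^2+\mathbb EY\Big(1+\frac{3Np^2m}v\Big)\le3(\mathbb EY)^2,$$

so $\mathbb P(Y>0)\ge1/3$.

Let $h$ be the number of cells with $Y>0$, and $z$ the number of frequencies given a role. We have $\mathbb Eh\ge v/3$ and $\mathbb Ez\le3pN$. Some outcome therefore has $z<18pNh/v$, and in particular $h\ge1$.

*Shrinking $J$.* Fix the roles of this outcome. Any choice of $\ell_i$ for these $z$ frequencies gives a linear map, which evaluates a tensor on the $s$-triples with roles $1,2,3$. Each frequency has only one role, so this family of maps is $\mathrm{GL}_m^3$-invariant. Taking $\ell_i$ to be the coordinate vector of its color gives rank $h$ on $J_D$. By Lemma A.1(ii), some choice has rank at least $h$ on $J$. With this choice, $\dim J$ falls by at least $h$.

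*Total cost.* By (2), the number of frequencies spent per dimension removed is at most

$$\frac{18pN}v\le C\big(N^{1/3}v^{-2/3}+m/v\big)\le C\big(N^{1/3}m^{2/9}k^{-20/27}+m^{4/3}k^{-10/9}\big).$$

This bound decreases in $k$. The total cost is therefore at most its sum over $1\le k\le k_0$, which is at most $C(\eta^{7/27}N+N^{8/9})$. For small $\eta$ this is below $\varepsilon^3N/12$, so the rounds can continue until $J=0$. □

## C ANALYSIS OF UNKNOWN SENSORS

We extend $\Psi_m$ to complex parameters. Invertible complex convolutions form a group $(\mathbb C^\times)^\Gamma$, which preserves (1) by acting as

$$\ell_i\mapsto\tau_i\ell_i,\qquad\beta_{ijk}\mapsto\beta_{ijk}/(\tau_i\tau_j\tau_k). \tag{3}$$

The action is free where all $\ell_i\ne0$. Hence the Zariski closure $\mathcal X_m(G)$ of the image of $\Psi_m$, an irreducible variety over $\mathbb Q$, satisfies

$$\dim\mathcal X_m(G)\le t(G)+(m-1)N. \tag{4}$$

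### C.1 Local Identifiability

**Lemma C.1 (Convolutions are the only infinitesimal ambiguity).** *Let $m\ge(1+\varepsilon)N^{2/3}$. Then equality holds in (4). Moreover, for generic $(M,B)$, the map $Q:z\mapsto(B(z,u_a,u_b))_{a,b\le m}$ is injective on $\mathbb C^G$.*

*Proof. A specialization.* There is a set $\Delta\subset\Gamma$ with $|\Delta|\le2N^{3/5}$ such that every frequency is the sum of at least 21 multisets $\{b,c\}$ from $\Delta$. Indeed, each frequency is the sum of at least $N/2$ pairwise disjoint multisets from $\Gamma$. A random set of density $N^{-2/5}$ then works, by Chernoff's bound and a union bound.

Take the sensors $\chi_a$ for $a\in\Delta$, and let the other sensors and $B$ be generic. The other sensors number at least $(1+\varepsilon/2)N^{2/3}$. Write $\beta_{bc}$ for $\beta_{b,c,-b-c}$. The quantity $B(z,\chi_b,\chi_c)$ is $\beta_{bc}$ times the Fourier coefficient of $z$ at $-b-c$, so $Q$ is injective.

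Let $((v_r)_r,\dot B)$ lie in the kernel of the differential of $\Psi_m$, where $v_r=\sum_iv_r(i)\chi_i$ is the variation of sensor $r$. It suffices to show that this vector is tangent to (3).

*The Fourier sensors can only be rescaled.* Fix $s\ne0$ and put $w_a=v_a(a-s)$ for $a\in\Delta$. If $\{a,b,c\}$ is a multiset from $\Delta$ with sum $s$, then $\dot B(\chi_a,\chi_b,\chi_c)=0$. The corresponding entry of the differential gives

$$\beta_{bc}w_a+\beta_{ac}w_b+\beta_{ab}w_c=0. \tag{5}$$

We show that, for generic $\beta$, these equations force $w=0$. Fix a vector $w$ with exactly $k\ge1$ nonzero entries, and read (5) as equations for $\beta$.

At least $21k/3=7k$ equations involve a nonzero entry of $w$. Each of them is nontrivial, because for $s\neq0$ the symbols $\beta_{bc}$ and $\beta_{ac}$ denote the same coordinate only if $a=b$. Each coordinate of $\beta$ occurs in at most three equations, since its index contains at most three pairs and a pair determines the equation. Each equation therefore shares a coordinate with at most six others.

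We can thus select $k$ nontrivial equations on disjoint sets of coordinates, and they impose codimension $k$ on $\beta$. The vectors $w$ with $k$ nonzero entries form a family of projective dimension $k-1$. So generic $\beta$ admits no such $w$. Applying this to every $s\ne0$ gives $v_a=d_a\chi_a$ for scalars $d_a$, $a\in\Delta$.

*All sensors move by one convolution.* For each frequency $i$, choose $b,c\in\Delta$ with $b+c=-i$. For any sensor $r$, the entry $(r,b,c)$ of the differential gives

$$\beta_{bc}\,v_r(i)+\big(\dot\beta_{bc}+(d_b+d_c)\beta_{bc}\big)\ell_i(r)=0.$$

Thus $v_r(i)=\dot\tau_i\ell_i(r)$, with $\dot\tau_i$ independent of $r$. Subtracting the corresponding tangent vector of (3) makes every $v_r$ zero. Then $\Psi_m(M,\dot B)=0$, and Proposition B.3, applied to the generic sensors, gives $\dot B=0$. □

### C.2 Symmetries of the Latent Cumulant

We identify $B$ with the cubic $B(z)=B(z,z,z)$, and write $\operatorname{Aut}B$ for its stabilizer in $\mathrm{GL}(\mathbb C^G)$. The next proof is an elementary instance of the slice method of Luna (1973).

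**Lemma C.2 (A generic cumulant has no extra symmetry).** *If $N\ge9$ and $B\in W_G$ is generic, then $\operatorname{Aut}B=\{\omega T_g:\omega^3=1,\ g\in G\}$. In particular, its real elements are exactly the translations.*

*Proof.* The condition $|\operatorname{Aut}B|=3N$ is constructible over $\mathbb Q$. It therefore suffices to verify it on a nonempty Euclidean open subset of $W_G\otimes\mathbb C$.

*A normal form.* Let $\Phi=\sum_xz_x^3$, and let $\mathcal S$ be the span of the squarefree cubic monomials. The Hessian determinant of $\Phi$ is a multiple of $\prod_xz_x$. So $\operatorname{Aut}\Phi$ consists of permutations combined with coordinatewise cube roots of unity. This group is finite and preserves $\mathcal S$.

The map $\Theta(A,s)=(\Phi+s)\circ A$ on $\mathrm{GL}(\mathbb C^G)\times\mathcal S$ has bijective differential at $(I,0)$, because varying $A$ produces exactly the monomials $z_x^2z_y$. It is therefore a local isomorphism onto a neighborhood of $\Phi$.

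*For small $s$, $\operatorname{Aut}(\Phi+s)\subset\operatorname{Aut}\Phi$.* Cubics $B$ near $\Phi$ satisfy $\|B(z,z,\cdot)\|\ge c\|z\|^2$ uniformly. For $h\in\operatorname{Aut}B$, the identity $B(hz,hz,\cdot)=B(z,z,h^{-1}\cdot)$ gives $\|h\|^2\le C\|h^{-1}\|$. The same holds with $h$ and $h^{-1}$ exchanged, so both are uniformly bounded.

Now let $s_n\to0$ and $h_n\in\operatorname{Aut}(\Phi+s_n)$. Along a subsequence, $h_n\to h\in\operatorname{Aut}\Phi$. We have $\Theta(h_nh^{-1},s_n)=\Theta(I,s_n\circ h^{-1})$, so local injectivity gives $h_n=h$ eventually. This proves the inclusion.

*Invariant cubics.* We have $\Theta(A,s)\circ T_g=\Theta(T_g^{-1}AT_g,s\circ T_g)$. Near $\Phi$, the cubic $\Theta(A,s)$ is therefore invariant exactly when $A$ is a convolution and $s$ lies in the space $\mathcal S^G$ of invariant elements of $\mathcal S$. Let $H\subset\operatorname{Aut}\Phi$ be the subgroup that fixes $\mathcal S^G$ pointwise. For small $s$ outside finitely many proper subspaces of $\mathcal S^G$, the group $\operatorname{Aut}\Theta(A,s)$ is conjugate to $H$. It remains to show that $|H|=3N$.

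*Computing $H$.* An element $z_x\mapsto\omega_xz_{\pi x}$ of $H$ fixes the orbit sum of every squarefree monomial. So the product of the $\omega_x$ over any three distinct sites is $1$, which makes $\omega$ constant. Also, $\pi$ maps every three-element set to a translate of itself.

If $\pi x-\pi y\notin\{\pm(x-y)\}$, then every third site $y'$ satisfies $\pi x-\pi y\in\{\pm(x-y'),\pm(y-y')\}$. This allows at most four values of $y'$, a contradiction. Hence $\pi x-\pi y=\pm(x-y)$ for all $x,y$.

Compose with a translation so that $\pi0=0$, and thus $\pi x=\pm x$. We cannot have both $\pi x=-x\ne x$ and $\pi y=y\ne-y$, because $-x-y=\pm(x-y)$ forces $2x=0$ or $2y=0$. So $\pi=\pm\mathrm{id}$.

Suppose $\pi=-\mathrm{id}\ne\mathrm{id}$, and choose $x$ with $2x\ne0$. Every three-element set $\{0,x,y\}$ is preserved by some reflection $z\mapsto t-z$, which must fix one of its points. This forces $y=-x$, $y=2x$ or $2y=x$. The last equation has at most $N/2$ solutions, so $N-2\le N/2+2$. This contradicts $N\ge9$. □

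### C.3 One More Sensor Gives Global Identifiability

Deriving global uniqueness from a slightly stronger local statement has precedents for secant varieties (Casarotti & Mella, 2023) and in rigidity theory (Jordán, 2017). Here the extra resource is one sensor.

*Proof of Theorem 1.* It suffices to prove (a). In case (b), either (a) applies directly, or $|G'|\ge N$ and (a) applies with the two models exchanged.

Let $\bar M$ and $\bar M'$ consist of the first $m-1$ sensors of each model, and put $\bar T=\Psi_{m-1}(\bar M,B)$. We use Lemma C.1 with $m-1$ sensors and $\varepsilon/2$. Let $Q$ and $Q'$ be its linear maps for $(\bar M,B)$ and $(\bar M',B')$.

*The domains have the same size.* The tensor $\bar T$ is a generic point of $\mathcal X_{m-1}(G)$ and lies in $\mathcal X_{m-1}(G')$. Both varieties are defined over $\mathbb Q$, so the first is contained in the second. The hypothesis $t(G')\le t(G)$ gives $|G'|\le N$. Comparing dimensions by (4) and Lemma C.1, we find that $|G'|=N$, that $t(G')=t(G)$, and that the two varieties coincide.

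*There are finitely many candidates.* In the parameter space of $G'$, let $\mathcal Z$ be the set where some $\ell'_i$ vanishes, some zero-sum $\beta'_{ijk}$ vanishes, or $Q'$ is not injective. It is closed, defined over $\overline{\mathbb Q}$ and invariant under (3). It is a proper subset by Lemma C.1 for $G'$.

Since $\bar T$ is generic in $\mathcal X_{m-1}(G')$, the fiber dimension theorem shows that its fiber has pure dimension $N$ and meets $\mathcal Z$ in smaller dimension. An orbit of (3) outside $\mathcal Z$ has dimension $N$. It is also closed: along a convergent sequence in the orbit, each $\tau_i$ is bounded and each zero-sum product $\tau_i\tau_j\tau_k$ is bounded away from zero, so each $\tau_i$ is too. Every component of the fiber is therefore a single orbit outside $\mathcal Z$. In particular, $Q'$ is injective.

Let $\Bbbk\subset\mathbb C$ be the algebraic closure of the field generated by the coordinates of $(\bar M,B)$. The fiber is defined over $\Bbbk$, so each component has a $\Bbbk$-point. Hence there is an invertible complex convolution $C$ such that $B''=B'\circ C^{-1}$ and the vectors $Cu'_a$, $a<m$, are defined over $\Bbbk$. The map $Q''=Q'C^{-1}$ is then defined over $\Bbbk$ as well.

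*The last sensor.* The coordinates of $u_m$ are algebraically independent over $\Bbbk$. Equality of the observed cumulants gives

$$Qu_a=Q'u'_a\quad(a\le m),\qquad B(u_m)=B'(u'_m).$$

The subspace $\{z:Qz\in\operatorname{im}Q''\}$ is defined over $\Bbbk$ and contains $u_m$, so it is all of $\mathbb C^G$. There is thus a unique linear map $A$ with $Q=Q'A$. It is real because $Q$ and $Q'$ are real. It is invertible because $Q$ is injective and $|G'|=N$. Injectivity of $Q'$ gives $Au_a=u'_a$ for all $a\le m$.

Since $Q=Q''(CA)$, the map $CA$ is defined over $\Bbbk$. So is the cubic $B-B'\circ A=B-B''\circ(CA)$. This cubic vanishes at $u_m$, and hence identically. Therefore $B=B'\circ A$.

*The group.* For each $g'\in G'$, the map $A^{-1}T_{g'}A$ is a real automorphism of $B$. By Lemma C.2, it is a translation of $G$. This defines an injective homomorphism $G'\to G$, which is bijective because the orders agree. Its inverse is the required $\theta$. □

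## D ANALYSIS BELOW THE THRESHOLD

Assume the hypotheses of Theorem 2. We replace $M$ by $(MM^\top)^{-1/2}M$, so that $MM^\top=I$, and rescale so that $\sigma=1$. This changes the data by an invertible linear map and preserves the conclusion of Proposition B.4.

### D.1 Translated Sensors Satisfy Only Quadratic Relations

For each $g\ne0$, the map $f\mapsto(Mf,MT_gf)$ has rank $2m$. To see this, specialize the sensors to point evaluations on a set $D$ of $m$ sites with $D\cap(D+g)=\emptyset$. Such a set can be chosen greedily, since $3m\le N$. Consequently

$$\rho:=\max_{g\ne0}\|MT_gM^\top\|<1. \tag{6}$$

**Lemma D.1 (Relations have degree at most two).** *Let $\zeta$ be a generalized function on $\mathbb R^m$, and let $P$ be a polynomial of degree at most two on $\mathbb R^G$. If $\sum_g\zeta\circ(MT_g)+P=0$, then $\zeta$ is a polynomial of degree at most two.*

*Proof.* We first use the elimination step of the Darmois–Skitovich argument (Kagan et al., 1973). Given arbitrary $y_g\in\mathbb R^m$ for $g\ne0$, choose $\xi_g$ with $M\xi_g=y_g$ and $MT_g\xi_g=0$. The operator $\prod_{g\ne0}\partial_{\xi_g}$ annihilates $P$ and every term with $g\ne0$. Hence $\prod_{g\ne0}\partial_{y_g}\zeta=0$, and $\zeta$ is a polynomial.

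Let $\zeta_d$ be its homogeneous part of degree $d\ge3$, so that $\sum_g\zeta_d(MT_gf)=0$. For $f=N^{-1}\sum_iz_i\chi_{-i}$ we have $MT_gf=\sum_i\chi_i(g)z_i\ell_i$. Comparing coefficients in $z$ shows that the symmetric multilinear form of $\zeta_d$ vanishes on $(\ell_{i_1},\dots,\ell_{i_d})$ whenever $i_1+\dots+i_d=0$.

Fix $i_4,\dots,i_d$. By Proposition B.4 with $s=-(i_4+\dots+i_d)$, the form vanishes for arbitrary first three arguments. The $\ell_i$ span $\mathbb C^m$, so $\zeta_d=0$. □

### D.2 Matching the Whole Distribution

Let $p$ and $q$ be the densities of $F=S+Z$ and $MF$. Write $C_0$ for the continuous functions on $\mathbb R^m$ that vanish at infinity, with the supremum norm. The subscript $\#$ denotes the image of a measure or density.

**Proposition D.2 (Exact matching).** *There is $\delta>0$ with the following property. Let $\|M'-M\|<\delta$, and let $h\in C_0$ satisfy $\|h\|<\delta$. Suppose that $(1+h)q$ is a probability density with the same mean and covariance as $M'F$. Then $(1+h)q$ is the density of $M'F'$ for some stationary $F'$.*

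*Proof. A family of invariant measures.* Define

$$\vartheta(f)=\max\Big(0,\ 1+|Mf|-\max_g|MT_gf|\Big),\qquad w=\frac{\vartheta}{\sum_g\vartheta\circ T_g}.$$

The denominator is at least one, so $w$ is continuous and $\sum_gw\circ T_g=1$. The translates of the open set $\Omega=\{w>0\}$ therefore cover $\mathbb R^G$.

Put $O=(I+M^\top(M'-M))^{-1}$ and $A_g=M'T_gO$, so that $A_0=M$. For $\varphi\in C_0$ and $u\in C_c^\infty(\Omega)$, set

$$\psi=pw\,(1+\varphi\circ M)+u,\qquad\nu=\sum_g(T_gO)_\#\psi.$$

The signed measure $\nu$ is translation invariant, and $M'_\#\nu=\sum_g(A_g)_\#\psi$. When $M'=M$ and $\varphi=u=0$, we have $\nu=p$.

*The terms with $g\ne0$ are compact.* Let $g\ne0$. By (6), $|Mf|^2+|MT_gf|^2\le(1+\rho)|f|^2$. On $\Omega$ we also have $|Mf|\ge|MT_gf|-1$, so $|MT_gf|\le1+\sqrt{(1+\rho)/2}\,|f|$ there. Hence there is $\lambda<1$ such that $|A_gf|\le1+\lambda|f|$ on $\Omega$ for all $M'$ near $M$.

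If $|S|\le\kappa$, then $p(f)\le Ce^{-|f|^2/2+\kappa|f|}$ and $q(y)\ge ce^{-|y|^2/2-\kappa|y|}$. It follows that

$$\frac{p(f)w(f)}{q(A_gf)}\le Ce^{-c|f|^2}\qquad(g\ne0), \tag{7}$$

uniformly for $M'$ near $M$.

The map $f\mapsto(A_gf,Mf)$ has rank $2m$. Complete it to a coordinate system using fixed linear functionals, and integrate those out. The image of the left side of (7) then has a density $k_g(y,y')$ that is continuous in $(M',y,y')$ and bounded by $Ce^{-c(|y|^2+|y'|^2)}$.

Let $K_{M'}$ be the integral operator with kernel $\sum_{g\ne0}k_g$. It maps bounded continuous functions compactly into $C_0$, by the Arzelà–Ascoli theorem, and it is norm-continuous in $M'$. With $a=M_\#(pw)/q$, we obtain

$$\frac{M'_\#\nu}q=(a+K_{M'})(1+\varphi)+\frac1q\sum_g(A_g)_\#u. \tag{8}$$

The function $a$ is continuous, and it is positive because $M^\top y\in\Omega$ for every $y$. The case $\nu=p$ gives $a+K_M1=1$, so $a\to1$ at infinity. Thus $a$ is bounded below, and $a+K_M$ is a Fredholm operator on $C_0$.

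*A linear system.* Choose a finite-dimensional space $\mathcal E\subset C_c(\mathbb R^m)$ on which $e\mapsto(\int y^\alpha e\,q)_{|\alpha|\le2}$ is a bijection. Let $\mathcal P$ be the space of translation-invariant polynomials of degree at most two on $\mathbb R^G$. We solve

$$\frac{M'_\#\nu}q-1\equiv h\pmod{\mathcal E},\qquad\int P\,d\nu=\int P\,p\quad(P\in\mathcal P). \tag{9}$$

This is an affine system in $(\varphi,u)$, with values in $(C_0/\mathcal E)\times\mathcal P^*$. Let $\Lambda_{M'}$ be its linear part. By (8), the map $\varphi\mapsto\Lambda_M(\varphi,0)$ is Fredholm, so its range is closed and has finite codimension.

We claim that the vectors $\Lambda_M(0,u)$ are dense. A continuous functional annihilating them consists of a finite signed measure $\mu$ that annihilates $\mathcal E$ and a polynomial $P\in\mathcal P$. With $\zeta=\mu/q$, annihilation means that

$$\sum_g\zeta\circ(MT_g)+NP=0\quad\text{on }\Omega.$$

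The left side is translation invariant, so it vanishes everywhere. By Lemma D.1, $\zeta$ is a polynomial of degree at most two. Since $\int\zeta e\,q=0$ for all $e\in\mathcal E$, we get $\zeta=0$, and then $P=0$. The claim follows by the Hahn–Banach theorem.

We can therefore restrict $u$ to a finite-dimensional space $U$ such that $\Lambda_M$ is surjective on $C_0\times U$. On this space, system (9) depends norm-continuously on $(M',h)$, and $(0,0)$ solves it at $(M,0)$. By the open mapping theorem, nearby operators are surjective with uniform bounds. So (9) has solutions $(\varphi,u)$ that tend to zero as $(M',h)\to(M,0)$.

*The solution is a stationary law.* The functions in $U$ are supported in a fixed compact subset of $\Omega$, on which $pw$ is bounded below. Hence $\psi\ge0$ for small solutions. Both $\nu$ and $p$ are invariant, so the second condition in (9) gives them the same mass, mean and covariance. Thus $\nu$ is the law of a stationary field $F'$.

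The density of $M'F'$ is $(1+h+e)q$ for some $e\in\mathcal E$. Its moments of order at most two are those of $M'F$, and hence those of $(1+h)q$. This forces $e=0$. □

### D.3 Loss of the Sensors and of the Domain

*Proof of Theorem 2.* (a) A subspace close to the row space of $M$ is the row space of some $M''$ close to $M$. With $\Sigma=\operatorname{Cov}F$, put

$$M'=(M\Sigma M^\top)^{1/2}(M''\Sigma M''^\top)^{-1/2}M''.$$

This matrix is close to $M$, has the prescribed row space, and satisfies $\operatorname{Cov}(M'F)=\operatorname{Cov}(MF)$. Apply Proposition D.2 with $h=0$.

(b) Let $\gamma_n$ be the standard Gaussian density on $\mathbb R^n$. Choose $B_0\in W_G$ jointly generic with the original sensor matrix. Monomials are linearly independent as functionals on test functions. So there is $u\in C_c^\infty(\mathbb R^G)$ such that $u\gamma_N$ has vanishing moments of order at most two and third moment tensor $B_0$. Averaging over $G$ makes $u$ invariant.

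For small rational $\eta>0$, the density $(1+\eta u)\gamma_N$ defines a stationary field $F$ with third cumulant $\eta B_0$, which is again jointly generic with the sensors. The vector $MF$ has mean zero, identity covariance and density $(1+\eta h)\gamma_m$, for a fixed continuous $h$ of compact support.

Each $G_j$ satisfies $m\le(1-\varepsilon)|G_j|^{2/3}$. Choose generic sensors on $G_j$ and normalize them to obtain $M_j$ with orthonormal rows. Apply Proposition D.2 on $G_j$, with $S=0$ and unperturbed sensors. Once $\eta$ is small enough for all $r$ groups, it gives stationary fields $F_j$ such that $M_jF_j$ has density $(1+\eta h)\gamma_m$. Hence $M_jF_j\overset d=MF$. □
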